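# The approximation threshold for metric k-median at a high price

Claude

*Autonomous unpublished manuscript*

## Abstract

The price of a $k$-median instance is the increase in optimum cost when the budget drops by one center. We study instances whose price is at least $T$ times the cost of every cluster of an optimal solution. If, in addition, one extra center saves at most a hundredth of the price, the approximation threshold is $1+1/(eT)+O(T^{-2})$, assuming $\mathrm P\ne\mathrm{NP}$. For $k$-means, with $10^{-4}$ in place of a hundredth, it is $1+\frac{16}{3\sqrt3\,e}T^{-1/2}+O(1/T)$. Both statements concern general metrics with specified candidate facilities. Without the condition on an extra center, the excess over one keeps its order, but its leading coefficient grows by a factor of at least $e/2$. The order bound follows from a guarantee for local search that holds on every instance.

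## 1 Introduction

An instance consists of finite sets $D$ of clients and $F$ of facilities in a rational metric, and a budget $2\le k\le|F|$. Fix a positive integer $z$ and put

$$\operatorname{cost}(S)=\sum_{p\in D}d(p,S)^z,\qquad \operatorname{opt}_r=\min_{S\subseteq F,\ 1\le|S|\le r}\operatorname{cost}(S).$$

The cases $z=1$ and $z=2$ are metric $k$-median and $k$-means. The approximation threshold for $k$-median is $1+2/e$ [16].

The work on recovery and bounded-price strictness [15] compares the price of a facility with the cost of the cluster it serves. When this ratio is at most $T$, its strictness lemma improves the factor 2 in the greedy budget inequality, by an amount that vanishes as $T$ grows. When centers are expensive to delete, its anchoring theorem leaves few exceptional clusters, and recovery gives a factor near $1+2/e$.

This paper asks how the best achievable factor depends on that ratio. The factor tends to one as the ratio grows. We determine the rate and, under one further condition that cannot be dropped, the leading coefficient.

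### 1.1 The price of an instance

Fix an optimal solution $S^*=\{o_1,\dots,o_k\}$ of cost $P>0$ and a nearest assignment. Let $C_i$ be the cluster of $o_i$ and $P_i$ its cost. The *price* is

$$\lambda=\operatorname{opt}_{k-1}-\operatorname{opt}_k.$$

The instance is *$T$-priced* if, for some such choice, $\lambda\ge TP_i$ for every $i$.

Our first result needs no promise. Define

$$\operatorname{Top}(m)=\max\Big\{\sum_i\theta_iP_i:\ 0\le\theta_i\le1,\ \sum_i\theta_i\le m\Big\},\qquad \gamma=\frac{\operatorname{Top}(P/\lambda)}{P},$$

with $\gamma=1$ if $\lambda=0$. Thus $\gamma$ is the share of the optimum carried by its $P/\lambda$ most expensive clusters. A $T$-priced instance has $\gamma\le1/T$. Constants in $O(\cdot)$ depend only on $z$.

**Theorem 1.1 (Local search at any price).** For every fixed $\varepsilon>0$, a deterministic polynomial-time local search returns, on every instance, at most $k$ facilities of cost at most
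$$\big(1+\varepsilon+O(\gamma^{1/z})\big)P.$$

Combined with the lower bound below, this locates the amount of stability needed for an approximation scheme when cluster costs are comparable.

**Corollary 1.2 (Critical stability).** Fix $K\ge1$ and a positive function $\beta$. Consider instances with $\operatorname{opt}_{k-1}\ge(1+\beta(k))\operatorname{opt}_k$ and an optimal solution satisfying $P_i\le KP/k$ for every $i$. If $k\beta(k)\to\infty$, these instances have a polynomial-time approximation scheme. If $k\beta(k)$ is bounded, they have none unless $\mathrm P=\mathrm{NP}$.

### 1.2 The threshold at an elbow

Say that the instance has an *elbow* if

$$\operatorname{opt}_k-\operatorname{opt}_{k+1}\le100^{-z}\lambda. \tag{1.1}$$

The required ratio between the two slopes is a constant, independent of $T$. Put

$$\kappa_z=\frac{4z^2}{e\,(z+1)^{1+1/z}},\qquad\text{so that}\qquad \kappa_1=\frac1e,\quad \kappa_2=\frac{16}{3\sqrt3\,e}.$$

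**Theorem 1.3 (Threshold at an elbow).** Let $T\ge1$.

(i) A deterministic polynomial-time algorithm always returns at most $k$ facilities. On every $T$-priced instance with an elbow, their cost is at most
$$\big(1+\kappa_zT^{-1/z}+O(T^{-2/z})\big)P.$$
The algorithm is not given $T$ or $\lambda$, and its running-time bound does not depend on $T$.

(ii) For every fixed $T$, it is NP-hard to approximate $T$-priced instances with an elbow within any constant factor smaller than $1+\kappa_zT^{-1/z}$.

For $k$-median we also show that the factor $1+2/e$ remains optimal on these instances for all $T\le2$. The second slope of the cost curve has a real effect on the threshold.

**Theorem 1.4 (Without an elbow).** For every $\xi>0$ and every sufficiently large fixed $T$, it is NP-hard to approximate $T$-priced instances within $1+(e/2-\xi)\kappa_zT^{-1/z}$.

Theorems 1.1 and 1.4 show that, without an elbow, the excess is still of order $T^{-1/z}$. We do not determine its coefficient in that case, or the lower-order terms at an elbow. The lower bounds use specified candidate facilities and make no claim about Euclidean inputs or the restriction $F=D$.

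### 1.3 Prior work and the relation to these methods

Ostrovsky, Rabani, Schulman and Swamy [17] studied $k$-means when $\operatorname{opt}_{k-1}$ is a large constant multiple of $\operatorname{opt}_k$. Awasthi, Blum and Sheffet [3] obtained an approximation scheme whenever $\operatorname{opt}_{k-1}\ge(1+\beta)\operatorname{opt}_k$ for a constant $\beta>0$. Cohen-Addad and Schwiegelshohn [7] showed that local search succeeds under a related condition. Recovery methods handle $\beta=\Omega(1/\log N)$ on inputs with $N$ points, with factors $2+\varepsilon$ [5] and $1+2/e+\varepsilon$ [15].

These conditions compare the price with the whole optimum. Ours compares it with a single cluster, and corresponds to $\beta=T/k$ when cluster costs are equal. We know of no earlier guarantee below the worst-case threshold stated for that range. Bounded-price strictness, first quantified in [4], concerns the opposite inequality between price and cluster cost.

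The proof of Theorem 1.1 uses bounded exchanges [2], the routing of Gupta and Tangwongsan [12], and the disjoint-ball counting of [7, 5, 15]. The anchoring theorem of [15] has an exceptional count exponential in the inverse accuracy. We obtain the correct rate by charging each cluster in proportion to the displacement of its proxy.

Theorem 1.3 starts with the greedy rule of Mettu and Plaxton [14], applied to population radii like those of [15, Section 4.1]. Its last step follows the savings formulation of [6] and [15, Section 5], with the standard coverage rounding inequality [1]. Preserving a linear part while losing $1/e$ on a submodular part is an idea of Sviridenko, Vondrák and Ward [18]. The coefficient $\kappa_z$ comes from our choice of facility groups and from the division of each cluster's cost between two kinds of clients. The first lower bound extends the coverage reduction of [11, 13].

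### 1.4 Proof overview

A high price forces each optimal center to be far from the others, relative to the mean distance in its cluster. A local optimum therefore has exactly one center near all but $O(P/\lambda)$ optimal centers. In such a cluster, only distant clients can be assigned elsewhere, and returning them to the proxy is cheap. Section 3 sums these charges.

At an elbow there are no exceptions: a greedy scan finds one anchor for each cluster. The clients near that anchor form a *core*. The optimal center must be almost the best facility for its core, which confines it to a computable group of small diameter. Choosing one facility from each group is a coverage problem, and rounding loses only on clients nearly equidistant from two groups.

The core cost controls the diameter of a group. The core and the contested clients draw on the same cluster cost $P_i$, so the loss is proportional to $t(1-t)^{1/z}$, where $t$ is the contested share. Its maximum gives $\kappa_z$. Section 5 realizes this split in a hard instance. It then shows that, without an elbow, one can also make it hard to decide which cores to leave unopened.

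## 2 Conventions and separation

Clients and facilities are indexed and may share locations. Put $N=|D|+|F|$. Zero optimum is detected by checking whether the clients occupy at most $k$ locations, each containing a facility. We therefore assume $P>0$. A set with fewer than $k$ facilities may be padded without increasing its cost. Write

$$d_p=d(p,S^*),\quad n_i=|C_i|,\quad \operatorname{sep}_i=\min_{j\ne i}d(o_i,o_j),\quad D(x,q)=\{p\in D:d(p,x)\le q\}.$$

We use Minkowski's inequality in the following form. If $0\le t\le a_p+b_p$ for all $p\in K$, with $a_p,b_p\ge0$, then

$$|K|^{1/z}\,t\le\Big(\sum_{p\in K}a_p^z\Big)^{1/z}+\Big(\sum_{p\in K}b_p^z\Big)^{1/z}. \tag{2.1}$$

**Lemma 2.1 (Price forces separation).** Every $i$ satisfies $n_i^{1/z}\operatorname{sep}_i\ge\lambda^{1/z}-P_i^{1/z}$.

*Proof.* Close $o_i$ and send its clients to the nearest other member of $S^*$. This gives
$$\lambda\le\sum_{p\in C_i}(d_p+\operatorname{sep}_i)^z\le\big(P_i^{1/z}+n_i^{1/z}\operatorname{sep}_i\big)^z,$$
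where the second step is Minkowski's inequality. ∎

## 3 Local search and the expensive clusters

Fix an integer $w\ge2$. An *exchange* replaces $S$ by $(S\setminus R)\cup A$, where $R\subseteq S$, $A\subseteq F$ and $|R|=|A|\le w$. A set $S$ of size $k$ is a *$w$-local optimum* if no exchange gives cost below $(1-1/(wk))\operatorname{cost}(S)$. Repeated improvement and padding finds one. The number of steps is polynomial in $w$ and the input length, and each step examines $N^{O(w)}$ exchanges.

Let $s(p)$ be a nearest member of $S$ to $p$, at distance $s_p$. Let $\nu_i$ be a nearest member of $S$ to $o_i$, at distance $\ell_i$. For $p\in C_i$ we have $\ell_i\le d_p+s_p$. Define

$$\delta_p=\begin{cases}0,&s(p)=\nu_i,\\ \min\{\ell_i,2d_p\},&s(p)\ne\nu_i.\end{cases}$$

### 3.1 Weighted exchanges

**Lemma 3.1 (Exchange bound).** Let $S$ be a $w$-local optimum and put $V=P+\operatorname{cost}(S)$. Then

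$$\operatorname{cost}(S)-P\le\frac Vw+2z\,3^{z-1}\Big(\sum_p\delta_p^z\Big)^{1/z}V^{1-1/z}. \tag{3.1}$$

In particular, $V=O(P)$.

*Proof.* Group the indices $i$ by their image $\nu_i$. Give a class of size $t$ its image and $t-1$ members of $S$ that are images of no index. Since $|S|=k$, these sets can be chosen disjoint.

If $t\le w$, exchange the $t$ allocated centers for the optimal centers of the class, with weight one. If $t>w$, exchange each of the $t-1$ non-images for each optimal center of the class, with weight $1/(t-1)$. Then each $o_i$ is added with total weight one, and each member of $S$ is removed with total weight at most $1+1/w$. The center $\nu_i$ is removed only when $o_i$ is added. The total weight is at most $k$.

Fix $p\in C_i$ and put $a=d_p^z$, $b=s_p^z$, $c=d(p,\nu_i)^z$ and $X_p=(c-\max\{a,b\})_+$. Route $p$ as follows.

- If $o_i$ is added and $s(p)$ is removed, use $o_i$. Let $\omega_1$ be the weight of these exchanges.
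- If $o_i$ is added and $s(p)$ is kept, use the nearer of the two.
- If $o_i$ is not added and $s(p)$ is removed, use $\nu_i$. Let $\omega_2$ be the weight of these exchanges.
- Otherwise keep $s(p)$.

We have $\omega_1+\omega_2\le1+1/w$ and $c-b\le(a-b)_++X_p$. The weighted change in the cost of $p$ is therefore
$$\omega_1(a-b)_+-(b-a)_++\omega_2(c-b)\le a-b+\frac aw+2X_p.$$
Local optimality bounds the total weighted change below by $-\operatorname{cost}(S)/w$. Summing over clients gives
$$\operatorname{cost}(S)-P\le V/w+2\sum_pX_p.$$

If $s(p)=\nu_i$, then $X_p=0$. Otherwise put $M_p=\max\{d_p,s_p\}$. Then
$$d(p,\nu_i)\le d_p+\ell_i\le M_p+\delta_p\le3M_p,$$
so $X_p\le z(3M_p)^{z-1}\delta_p$. Since $\sum_pM_p^z\le V$, Hölder's inequality proves (3.1).

Finally, $\delta_p\le2d_p$ and $w\ge2$. Thus $y=V/P$ satisfies $y-2\le y/2+O(y^{1-1/z})$, which gives $y=O(1)$. ∎

### 3.2 Charging displaced proxies

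**Lemma 3.2 (Displacement).** Every $w$-local optimum satisfies $\sum_p\delta_p^z=O(\gamma P)$.

*Proof.* Always $\sum_{p\in C_i}\delta_p^z\le2^zP_i$, which settles the case $\lambda=0$. Suppose $\lambda>0$. Put $V_i=\sum_{p\in C_i}(d_p^z+s_p^z)$, and call $i$ *heavy* if $V_i>16^{-z}\lambda$. There are at most $16^zV/\lambda$ heavy indices.

If $i$ is not heavy, Lemma 2.1 gives $n_i^{1/z}\operatorname{sep}_i\ge\frac{15}{16}\lambda^{1/z}$, and (2.1) gives $n_i^{1/z}\ell_i\le2V_i^{1/z}$. Hence

$$\frac{\ell_i}{\operatorname{sep}_i}\le\frac{32}{15}\Big(\frac{V_i}\lambda\Big)^{1/z}<\frac14. \tag{3.2}$$

The open balls of radius $\operatorname{sep}_i/2$ about the centers $o_i$ are pairwise disjoint. The ball of each non-heavy index contains $\nu_i$. Call that index *crowded* if its ball contains a second member of $S$. As $|S|=k$, there are no more crowded indices than heavy ones.

Suppose $i$ is neither heavy nor crowded, and let $p\in C_i$ have $s(p)\ne\nu_i$. Then
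$$\operatorname{sep}_i/2\le d_p+s_p\le2d_p+\ell_i,$$
so $d_p\ge\operatorname{sep}_i/8$ and $\delta_p\le8(\ell_i/\operatorname{sep}_i)d_p$.

Set $\theta_i=(4\ell_i/\operatorname{sep}_i)^z$ for these indices, and $\theta_i=1$ for heavy or crowded ones. In all cases $\sum_{p\in C_i}\delta_p^z\le2^z\theta_iP_i$. By (3.2) and the two counts, $\theta_i\le1$ and $\sum_i\theta_i=O(V/\lambda)=O(P/\lambda)$. The lemma follows because $\operatorname{Top}(cm)\le c\operatorname{Top}(m)$ for $c\ge1$. ∎

*Proof of Theorem 1.1.* Lemmas 3.1 and 3.2 give $\operatorname{cost}(S)\le(1+O(1/w)+O(\gamma^{1/z}))P$. Choose $w$ to be a sufficiently large multiple of $1/\varepsilon$. ∎

## 4 Recovery at an elbow

This section proves Theorem 1.3(i). Increasing $T$ only strengthens that statement, so take

$$\Lambda=\max_iP_i,\qquad T=\lambda/\Lambda,\qquad\tau=T^{-1/z}.$$

The algorithm retains a 2-local optimum as a candidate. Its cost is $O(P)$, which suffices when $\tau$ exceeds any given positive constant. We may therefore assume that $\tau$ is small in terms of $z$. By Lemma 2.1,

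$$n_i\operatorname{sep}_i^z\ge(1-\tau)^z\lambda. \tag{4.1}$$

### 4.1 An anchor without exceptions

Guess a number $\mu$ with $100^{-z}\lambda\le\mu\le2\cdot100^{-z}\lambda$. For a facility $x$, define

$$\rho(x)=\min\{q\ge0:\ q^z|D(x,q)|\ge\mu\}.$$

If $t_1\le t_2\le\cdots$ are the client distances from $x$, then $\rho(x)^z=\min_j\max\{t_j^z,\mu/j\}$. Thus the minimum is attained and positive, and its $z$th power is computable.

Scan the facilities in nondecreasing order of $\rho$. Select $x$ unless a previously selected facility lies within distance $6\rho(x)$.

**Lemma 4.1 (Exact anchor).** The scan selects exactly $k$ facilities. They can be numbered $s_1,\dots,s_k$ so that $d(s_i,o_i)\le\operatorname{sep}_i/8$.

*Proof.* Every facility $x$ satisfies $d(x,S^*)\le3\rho(x)$. Otherwise, adding $x$ to $S^*$ would save more than $(2^z-1)\rho(x)^z$ on each client of $D(x,\rho(x))$. The total saving would exceed $\mu$, contrary to (1.1).

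Next put $q=\operatorname{sep}_i/24$. At most $P_i/q^z$ clients of $C_i$ lie outside $D(o_i,q)$. By (4.1), for small $\tau$,
$$q^z|D(o_i,q)|\ge\big((1-\tau)^z24^{-z}-\tau^z\big)\lambda\ge\mu.$$
Hence $\rho(o_i)\le\operatorname{sep}_i/24$.

Map each selected facility to a nearest member of $S^*$. If $x$ and a later selection $x'$ had the same image, then $d(x,x')\le3\rho(x)+3\rho(x')\le6\rho(x')$, which the scan forbids. The map is therefore injective.

After $o_i$ is scanned, some selected $x$ has $\rho(x)\le\rho(o_i)$ and $d(x,o_i)\le6\rho(o_i)$. Its image is within $9\rho(o_i)<\operatorname{sep}_i$ of $o_i$, and so equals $o_i$. Thus the map is onto, and $d(x,o_i)\le3\rho(x)\le\operatorname{sep}_i/8$. ∎

This is the only use of the elbow condition.

### 4.2 Cores and groups

From the anchor compute

$$L_i=\min_{j\ne i}d(s_i,s_j),\qquad K_i=D(s_i,L_i/4),\qquad v_i(x)=\sum_{p\in K_i}d(p,x)^z.$$

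We call $K_i$ the core of $i$.

**Lemma 4.2 (Cores).** There is a constant $c_1>0$, depending only on $z$, such that the following hold for every $i$.

(a) Clients in $K_i$ are within $\frac7{16}\operatorname{sep}_i$ of $o_i$, and all other clients are farther than $\frac1{16}\operatorname{sep}_i$ from $o_i$. In particular $K_i\subseteq C_i$.

(b) Any facilities $x,y$ satisfy
$$d(x,y)\le(1+O(\tau))\,\tau\operatorname{sep}_i\Big[\big(v_i(x)/\Lambda\big)^{1/z}+\big(v_i(y)/\Lambda\big)^{1/z}\Big].$$

(c) $v_i(o_i)\le\min_{x\in F}v_i(x)+c_1\tau\Lambda$.

*Proof.* For $j\ne i$, both $\operatorname{sep}_i$ and $\operatorname{sep}_j$ are at most $d(o_i,o_j)$. Lemma 4.1 therefore puts $d(s_i,s_j)/d(o_i,o_j)$ in $[3/4,5/4]$. Hence $\frac34\operatorname{sep}_i\le L_i\le\frac54\operatorname{sep}_i$, and (a) follows from the triangle inequality.

By (a), $|C_i\setminus K_i|\operatorname{sep}_i^z\le16^zP_i\le16^z\tau^z\lambda$. Together with (4.1), this gives $|K_i|\operatorname{sep}_i^z\ge(1-O(\tau))\lambda$. Apply (2.1) on $K_i$ to $d(x,y)\le d(p,x)+d(p,y)$, and use $\Lambda=\tau^z\lambda$. This proves (b).

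Let $x$ minimize $v_i$. Since $v_i(x)\le v_i(o_i)\le\Lambda$, part (b) gives $d(x,o_i)\le3\tau\operatorname{sep}_i$. Replace $o_i$ by $x$ and let $x$ serve all of $C_i$. By (a), each distance in $C_i\setminus K_i$ grows by a factor of at most $1+48\tau$. Optimality of $S^*$ implies
$$0\le v_i(x)-v_i(o_i)+\big((1+48\tau)^z-1\big)P_i,$$
which proves (c). ∎

Guess a second number $\sigma$ with $c_1\tau\Lambda\le\sigma\le2c_1\tau\Lambda$, and form the groups

$$G_i=\Big\{x\in F:\ v_i(x)\le\min_{y\in F}v_i(y)+\sigma\Big\}.$$

Part (c) gives $o_i\in G_i$. Every member of $G_i$ has core cost at most $v_i(o_i)+\sigma$. By part (b), the diameter $\Delta_i$ of $G_i$ satisfies

$$\Delta_i\le(2+O(\tau))\,\tau\operatorname{sep}_i\Big(\frac{v_i(o_i)}\Lambda+2c_1\tau\Big)^{1/z}\le3\tau\operatorname{sep}_i. \tag{4.2}$$

The groups are disjoint, since a common member of $G_i$ and $G_j$ would give $d(o_i,o_j)\le6\tau\,d(o_i,o_j)$.

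The first bound in (4.2) is expressed through the core cost of the unknown optimal center. This is what allows a cluster with many distant clients to be assigned a smaller diameter.

### 4.3 Completion

A *transversal* contains one facility from each group. Call $p$ *settled* if, for some $i$, every facility in $G_i$ is at least as near to $p$ as every facility in the other groups. Otherwise call $p$ *contested*. Put

$$f_p=\min_i\max_{x\in G_i}d(p,x)^z.$$

Every transversal serves $p$ at cost at most $f_p$.

**Lemma 4.3 (Completion).** Given disjoint nonempty groups, a deterministic polynomial-time algorithm finds a transversal $X$ such that every transversal $Y$ satisfies

$$\operatorname{cost}(X)\le\operatorname{cost}(Y)+\frac1e\sum_{p\text{ contested}}\big(f_p-d(p,Y)^z\big).$$

*Proof.* Let $\pi=(1-1/k)^k\le1/e$ and $g_{px}=(f_p-d(p,x)^z)_+$. For a settled client, let $i(p)$ index a group that settles it. Minimize

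$$\sum_{p\text{ settled}}\ \sum_{x\in G_{i(p)}}y_x\,d(p,x)^z+\sum_{p\text{ contested}}\Big(f_p-(1-\pi)\sum_xa_{px}g_{px}\Big)$$

subject to $y\ge0$, $\sum_{x\in G_i}y_x=1$, $0\le a_{px}\le y_x$ and $\sum_xa_{px}\le1$. Here $x$ ranges over the union of the groups. The integral point given by $Y$ and its nearest assignment has value at most the asserted bound.

From an optimal solution, draw one facility independently in each group with probabilities $y_x$. A settled client has expected cost exactly its term in the objective. A contested client has cost $f_p-\max_{x\in X}g_{px}$.

For $t\ge0$, let $m_i$ be the $y$-mass in $G_i$ with $g_{px}>t$, and put $m=\sum_im_i$. The arithmetic–geometric mean inequality and concavity give
$$\Pr\Big\{\max_{x\in X}g_{px}>t\Big\}=1-\prod_i(1-m_i)\ge1-\Big(1-\frac mk\Big)^k\ge(1-\pi)\min\{1,m\}.$$
The constraints imply $\min\{1,m\}\ge\sum_{x:\,g_{px}>t}a_{px}$. Integrating over $t$ bounds the expected cost of $p$ by its term in the objective.

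The same product formula computes expected costs exactly after any set of groups has been fixed. Conditional expectations therefore produce a transversal of cost at most the optimum of the program. ∎

### 4.4 The loss on contested clients

*Proof of Theorem 1.3(i).* Apply Lemma 4.3 with $Y=S^*$.

**Contested clients are distant.** Let $p\in C_i$ be contested. Then some $j\ne i$, $x\in G_i$ and $x'\in G_j$ satisfy $d(p,x')<d(p,x)\le d_p+\Delta_i$. By (4.2),
$$d(o_i,o_j)\le2d_p+\Delta_i+\Delta_j\le2d_p+6\tau\,d(o_i,o_j).$$
Thus $d_p\ge(\frac12-3\tau)\operatorname{sep}_i$. Lemma 4.2(a) shows that $p\notin K_i$. Moreover,

$$f_p-d_p^z\le(d_p+\Delta_i)^z-d_p^z\le(2z+O(\tau))\frac{\Delta_i}{\operatorname{sep}_i}\,d_p^z. \tag{4.3}$$

**Sharing the cluster cost.** A cluster with $P_i=0$ has no contested clients. Otherwise let $tP_i$ be the cost of its contested clients in $S^*$. They are disjoint from the core, so $v_i(o_i)\le(1-t)P_i\le(1-t)\Lambda$. By (4.2) and (4.3), the additional cost charged to $C_i$ is at most

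$$\Big(\frac{4z}e+O(\tau)\Big)\,\tau\;t\,(1+2c_1\tau-t)^{1/z}P_i.$$

For $h>0$, the maximum of $t(h-t)^{1/z}$ on $[0,h]$ is $z\,(h/(z+1))^{1+1/z}$. The charge is therefore at most $(\kappa_z+O(\tau))\tau P_i$. Summing over clusters proves the cost bound.

**Enumeration.** The correct values of $\mu$ and $\sigma$ lie between $2^{-B}$ and $2^B$, for a computable $B$ polynomial in the input length. Try every pair of powers of two in this range. Discard a pair if the scan does not select exactly $k$ facilities or if the groups intersect. Return the cheapest remaining candidate, including the local optimum. Every candidate has at most $k$ facilities, and all comparisons involving $\rho$ can be made on rational $z$th powers. ∎

## 5 Lower bounds

In each reduction the yes-instances satisfy the stated promise, while the no-instances have no cheap solution. This suffices: run the assumed approximation algorithm for its polynomial time bound, and accept exactly when it returns a cheap feasible solution.

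### 5.1 Coverage with cores

We use Feige's coverage gap in its form with equal set sizes [8, Section 5]; see also [9].

**Theorem 5.1 (Regular coverage gap).** Fix $\delta>0$. Given a set $U$, an integer $k\ge2$, and a family of subsets of $U$ each of size $s=|U|/k$, it is NP-hard to distinguish the following cases.

- Some $k$ members of the family partition $U$.
- Every $k$ members cover at most $(1-1/e+\delta)|U|$ elements.

**Proposition 5.2 (Coverage with cores).** Fix integers $a\ge0$ and $b\ge1$ and a rational $0<r\le1$. Put $\eta=(1+2r)^z-1$. If

$$0<T\le\frac{a\big((2+r)^z-r^z\big)+b\eta}{ar^z+b}, \tag{5.1}$$

then it is NP-hard to approximate $T$-priced instances with an elbow within any constant factor smaller than

$$1+\frac{b\eta}{e\,(ar^z+b)}. \tag{5.2}$$

The yes-instances have an optimal solution whose clusters all have the same cost.

*Proof.* We may assume that every element lies in some set. For each $g\in\{1,\dots,k\}$, create a vertex $c_g$ and one facility $(g,A)$ for each set $A$ in the family. Join $c_g$ to these facilities by edges of length $r$. Join $(g,A)$ to each element of $A$ by an edge of length one. Use shortest-path distances. Place $as$ clients at each $c_g$ and $b$ clients at each element. The budget is $k$.

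An element is at distance one from the facilities whose sets contain it. A path to any other facility has at least three edges and begins with a unit edge, so its length is at least $1+2r$. The vertex $c_g$ is at distance $r$ from its own facilities. A path to another group must pass through an element, so its length is at least $2+r$.

In the yes-case, open the sets of the partition in distinct groups. Each client is then at its least possible distance. This solution is optimal, every cluster costs $s(ar^z+b)$, and $\operatorname{opt}_{k+1}=\operatorname{opt}_k$. Any $k-1$ facilities miss a group and leave at least $s$ elements uncovered. Hence
$$\lambda\ge as\big((2+r)^z-r^z\big)+bs\eta.$$
The instance has an elbow and is $T$-priced under (5.1).

In the no-case, every solution costs at least $ks(ar^z+b)+(1/e-\delta)ks\,b\eta$. Taking $\delta$ small proves the proposition. ∎

*Proof of Theorem 1.3(ii).* First take $a=0$ and $b=r=1$. This gives hardness below $1+(3^z-1)/e$ for all $T\le3^z-1$. Since $\kappa_z\le(3^z-1)/e$, it proves the assertion for $1\le T\le3^z-1$.

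For larger $T$, choose a rational $r$ just below $2((z+1)T)^{-1/z}$, which is at most one. Choose positive integers with $b=zar^z$. The right side of (5.1) is at least $2^z/((z+1)r^z)\ge T$. As $\eta\ge2zr$, the factor (5.2) is at least $1+2z^2r/(e(z+1))$. This tends to $1+\kappa_zT^{-1/z}$ as $r$ approaches its upper limit. ∎

For $z=1$, the first choice and the algorithm of [16] show that the threshold is exactly $1+2/e$ when $T\le2$. The second choice makes the right side of (5.1) equal to $r+1/r$. It gives the slightly stronger lower bound $1+(T-\sqrt{T^2-4})/(2e)$ for all $T>2$.

### 5.2 Removing the elbow

A Label Cover instance consists of a bipartite graph $(A,B,E)$, label sets $\Sigma$ for $A$ and $\Pi$ for $B$, and maps $\pi_{uv}:\Sigma\to\Pi$ on the edges. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\delta|E|$ edges. This holds on biregular graphs whose degrees and label sets depend only on $\delta$ [10, 8].

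*Proof of Theorem 1.4.* Fix a small $\delta$, and then let $T$ be large. The notation $o(1)$ refers to $T\to\infty$ with $\delta$ fixed.

**Parameters.** Let $d_A$ and $d_B$ be the degrees on the two sides. Replacing every vertex of $A$ by $j$ copies multiplies $d_B$ by $j$, and changes neither $d_A$ nor the optimum fraction of satisfied edges. Choose the least $j$, and then a rational $r$, such that

$$\frac{d_A}{d_B}\le\frac z{(z+1)T},\qquad\frac{1-2\delta}{(z+1)T}\le r^z\le\frac{1-\delta}{(z+1)T}.$$

The first inequality is tight up to a factor $1-o(1)$. Put $\eta=(1+2r)^z-1$ and $\lambda_0=d_B(1-r^z)$. For large $T$,

$$\lambda_0\ge T(d_Br^z+d_A)\qquad\text{and}\qquad\lambda_0\ge d_A\eta. \tag{5.3}$$

**The instance.** There are two kinds of *sites*, each with $d_B$ clients.

- For $u\in A$, the site has facilities $(u,b)$ for $b\in\Sigma$. Its clients share a vertex joined to all these facilities by edges of length $r$.
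- For $(v,a)\in B\times\Pi$, the site has one facility. It has a client $q_{uv,a}$ for each edge $uv$ at $v$, joined to that facility by an edge of length $r$.

Also join $q_{uv,a}$ to $(u,b)$ by a unit edge whenever $\pi_{uv}(b)=a$. Take shortest-path distances, capped at three. The edges of length $r$ form disjoint stars. Hence a nonadjacent client and facility are at distance at least $1+2r$.

Set $k=|A|+|B|(|\Pi|-1)$, which is the number of sites minus $|B|$. A site is *closed* if none of its facilities is open. Let
$$P_0=(|A|d_B+|E||\Pi|)r^z$$
be the cost of serving every client at distance $r$. Each closed site adds at least $\lambda_0$ to this cost.

**Completeness.** Given a satisfying labeling, open $(u,b)$ for the label $b$ of each $u$. Open every site $(v,a)$ except the one given by the label of $v$. Every client of a closed site is then served by a unit edge. The cost is
$$P=P_0+|B|\lambda_0,$$
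which is optimal because at least $|B|$ sites must close. With $k-1$ facilities another site must close, so $\lambda\ge\lambda_0$.

The clusters cost either $d_Br^z+d_A$ or $d_Br^z$. By (5.3) the instance is $T$-priced. Also $|A|d_A=|B|d_B=|E|$, so
$$P\le|E|\big(1+|\Pi|r^z+r^zd_B/d_A\big)\le|E|\big(1+1/z+o(1)\big).$$

**Soundness.** Consider any solution of a no-instance. Choose one open facility in each open site $u\in A$, and let $t$ count the other open facilities in these sites. The number $J$ of closed sites is at least $|B|+t$. The chosen facilities label part of $A$; extend this labeling arbitrarily.

Let $M(v,a)$ count the edges $uv$ for which the label of $u$ projects to $a$. Then $\sum_aM(v,a)=d_B$ and $\sum_v\max_aM(v,a)\le\delta|E|$. Consequently $\sum_{v,a}M(v,a)^2\le\delta d_B^2|B|$. By Cauchy–Schwarz and $J\ge|B|$,
$$\sum_{(v,a)\text{ closed}}M(v,a)\le d_B\sqrt{\delta J|B|}\le\sqrt\delta\,d_BJ.$$

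Each of the $t$ other facilities meets $d_A$ unit edges. Thus at most $\sqrt\delta\,d_BJ+td_A$ clients of closed sites have a unit edge to an open facility. These cost at least one, and the other clients of closed sites cost at least $1+\eta$. The total cost is at least
$$P_0+J\big(\lambda_0+(1-\sqrt\delta)d_B\eta\big)-td_A\eta\ \ge\ P+(1-\sqrt\delta)\eta|E|,$$
where we used $J\ge|B|+t$ and (5.3).

Since $\eta\ge2zr$, the relative gap is at least
$$(1-\sqrt\delta)(1-2\delta)^{1/z}(1-o(1))\,\frac{2z^2}{(z+1)^{1+1/z}}\,T^{-1/z}.$$
The last fraction equals $(e/2)\kappa_z$. Choosing $\delta$ small and then $T$ large proves the theorem. ∎

### 5.3 The critical stability

*Proof of Corollary 1.2.* The hypotheses give $\gamma\le\max_iP_i/\lambda\le K/(k\beta(k))$. Suppose $k\beta(k)\to\infty$ and fix $\varepsilon>0$. Theorem 1.1 gives factor $1+\varepsilon$ once $k$ exceeds a constant, and smaller budgets are solved by enumeration.

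Suppose instead that $k\beta(k)\le T$ for all $k$, where $T\ge1$. The yes-instances used for Theorem 1.3(ii) have equal cluster costs and satisfy $\lambda\ge TP/k\ge\beta(k)P$. They belong to the stated class, so every constant factor below $1+\kappa_zT^{-1/z}$ is NP-hard there. ∎
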